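# A short proof of the dimension theorem for the Multiple Steiner TSP with Order constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the polytope that Borne, Mahjoub and Taktak associated with survivable routing in IP-over-WDM networks. The graph is complete and every demand has at least three terminals, as their model requires. We prove their dimension formula by detouring edges through one fixed Steiner node. The proof needs one Steiner node per demand instead of two. With two Steiner nodes, the same detour gives their facet theorem for the degree inequalities. We also show that their facet criterion for the Steiner 2-connectivity inequalities lacks a condition, and we prove the corrected criterion.

*Keywords:* Steiner TSP, order constraint, polytope, dimension, facet.

## 1 Introduction

In a survivable IP-over-WDM network, a demand is carried by two node-disjoint optical paths. Together they form a cycle that must meet certain switches, the *terminals* of the demand, in a given cyclic order. The other switches, its *Steiner nodes*, are optional. The *Multilayer Survivable Optical Network Design* (MSOND) problem asks for a cheapest set of links containing such a cycle for every demand.

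Borne, Mahjoub and Taktak [2] formulated the problem as an integer program. Their polyhedral study rests on a dimension formula [2, Theorem 3.3], which we regard as the main theorem. It is followed by two facet characterizations [2, Theorems 4.5 and 4.6]. The sketch given for the formula announces that two evident families generate all the equations of the polytope, and then computes their rank. The generation claim is the substantial point. Here it follows from one observation: once the coefficients of an equation vanish around one Steiner node, a detour through that node makes them vanish on every usable edge. The same observation settles both facet questions.

The study is continued in Taktak's thesis [7] and by Mahjoub, Taktak and Uchoa [4]. We could not consult the proofs in these two works, so our comparisons are with [2], and we claim no priority for the corrected criterion. Reducing an arbitrary equation modulo known ones is the standard indirect method [6], also followed in [2]. The detour has classical relatives for the ordinary TSP: Berenguer's description of the weights under which all tours have equal length [1] (see also [3]), and the tight triangles of Naddef and Rinaldi [5]. Our proofs use none of these results.

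Section 2 recalls the model and Section 3 proves the dimension theorem. Section 4 treats the two families of inequalities.

## 2 Notations and formulation

Let $G=(V,E)$ be a complete graph and $K$ a set of demands. Demand $k$ has a cyclically ordered set of terminals $T_k=\{w_1^k,\dots,w_{l_k}^k\}$ and Steiner nodes $S_k=V\setminus T_k$. A *section* is a pair of successive terminals, and a *chord* is an edge between non-successive terminals. Let $G^{k,j}$ be the subgraph induced by $S_k\cup\{w_j^k,w_{j+1}^k\}$. We write $\delta(W)$ for the set of edges with exactly one end in $W$, and $x(A)=\sum_{e\in A}x_e$.

The polytope $P=\mathrm{MSOND}(G,K,T)$ of [2] is the convex hull of the solutions of the following constraints, taken for all $k\in K$.

$$x^k(\delta_{G^{k,j}}(W))\ge 1\qquad\text{for all } j \text{ and all } W \text{ with } w_j^k\in W,\ w_{j+1}^k\notin W \tag{1}$$

$$x^k(\delta(v))\le 2\qquad\text{for all } v\in V \tag{2}$$

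$$x_e^k\le y_e\qquad\text{for all } e\in E \tag{3}$$

$$0\le x_e^k,\ y_e\le 1\qquad\text{for all } e\in E \tag{4}$$

$$x_e^k,\ y_e\in\{0,1\}\qquad\text{for all } e\in E \tag{5}$$

Throughout, $|T_k|\ge3$ and $|S_k|\ge1$ for every $k$. The first assumption is implicit in [2], where the terminals lie on a cycle of the IP layer, and it is needed (Remark 3.3). The second is weaker than the assumption $|S_k|\ge2$ made there.

A *routing* of demand $k$ is an edge set whose incidence vector satisfies (1) and (2). A solution thus consists of one routing per demand and an edge set, described by $y$, that contains them all. A *tour* is a simple cycle through all the terminals in the prescribed order.

**Remark 2.1** An edge set is a routing if and only if it has maximum degree at most 2 and contains a tour.

Indeed, (1) says that each section is joined by a path whose inner nodes are Steiner nodes. Under (2), an inner node determines its path: walk from it in both directions until a terminal is reached. As $|T_k|\ge3$, different sections have different pairs of ends. Their paths are therefore internally disjoint and form a tour. The converse is clear.

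## 3 Associated polytope

**Remark 3.1** In a routing, the only edges at a terminal are the two edges of the tour. Hence $P$ satisfies, for all $k\in K$,

$$x^k(\delta(w))=2\qquad\text{for all } w\in T_k, \tag{6}$$

$$x_e^k=0\qquad\text{for all chords } e \text{ of demand } k. \tag{7}$$

For a given demand, let $C$ be the tour with no Steiner node. If a tour contains an edge $uv$ and avoids a Steiner node $s$, replacing $uv$ by $us$ and $sv$ gives another tour. We call this *detouring $uv$ through $s$*.

Every edge $e$ other than a chord lies on a tour $C_e$ whose Steiner nodes are all ends of $e$:

- if $e\in C$, take $C$;
- if $e=wu$ with $w$ a terminal and $u$ a Steiner node, replace an edge $ww'$ of $C$ by the path $w,u,w'$;
- if $e=uv$ joins two Steiner nodes, replace any edge $ww'$ of $C$ by the path $w,u,v,w'$.

**Theorem 3.2** *Let $G$ be complete, with $|T_k|\ge3$ and $|S_k|\ge1$ for all $k\in K$. Then (6) and (7) form a minimal system of equations for $P$, and*

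$$\dim(P)=(|K|+1)|E|-\sum_{k\in K}\frac{|T_k|(|T_k|-1)}{2}.$$

**Proof.** Let $\sum_k a^kx^k+by=\beta$ hold on $P$.

*Step 1: separating the demands.* Given an edge $e$, every demand has a tour that misses it: either $C$, or $C$ with $e$ detoured. Take these tours and set $y=1$ outside $e$. Both values of $y_e$ are feasible, so $b_e=0$. With $y\equiv1$, the routings can be changed one demand at a time. So each $a^k$ is constant on the routings of demand $k$.

*Step 2: the detour.* Fix $k$ and $s\in S_k$, and write $a=a^k$. Subtracting multiples of (6) and then of (7), we may assume that $a$ vanishes on the edges $sw$, $w\in T_k$, and on the chords. For any other Steiner node $u$, both $C$ and $C\cup\{su\}$ are routings, so $a_{su}=0$. Thus $a$ vanishes on $\delta(s)$. For any remaining edge $uv$, the tour $C_{uv}$ avoids $s$, and detouring $uv$ through $s$ gives

$$a_{uv}=a_{us}+a_{sv}=0.$$

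Hence $a=0$. Doing this for each $k$ shows that the original equation is a combination of (6) and (7).

*Step 3: counting.* These equations are independent, because $x^k_{sw}$ occurs only in equation (6) for $k$ and $w$, while the equations (7) involve distinct variables. Demand $k$ contributes $l_k+\big(\binom{l_k}{2}-l_k\big)=\binom{l_k}{2}$ of them, and there are $(|K|+1)|E|$ variables. □

**Remark 3.3** Neither assumption on the demands can be dropped. Consider a single demand. If it has no Steiner node, $P$ satisfies the further equations $y_e=1$, $e\in C$. Suppose instead that it has just two terminals $w,w'$, and let $s$ be a Steiner node. Then $\{ww'\}$, $\{ws,sw'\}$ and the sets $\{ww',f\}$, $f\ne ww'$, are $|E|+1$ affinely independent routings. Every edge is missed by one of them, so $P$ is full-dimensional. Both (6) and the formula then fail.

## 4 Valid inequalities and facial aspect

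Consider a valid inequality that involves only $x^k$, and call a routing of demand $k$ *tight* if it satisfies the inequality with equality.

**Remark 4.1** The inequality defines a facet provided that

(a) some routing is not tight;

(b) every edge is missed by some tight routing;

(c) every $a\in\mathbb R^E$ that is constant on the tight routings is a combination of the left-hand sides of the inequality, (6) and (7).

Indeed, the face is proper by (a) and nonempty by (b). By (b), Step 1 applies to any equation of the face, with tight routings used for demand $k$. Step 2 then handles the other demands, and (c) handles $k$. So the face has exactly one more independent equation than $P$.

We first recover [2, Theorem 4.5].

**Theorem 4.2** *Let $|S_k|\ge2$ and $z\in V$. The inequality $x^k(\delta(z))\le2$ defines a facet of $P$ if and only if $z\in S_k$.*

**Proof.** If $z\in T_k$, the face is $P$ by (6). Let $z\in S_k$ and choose $s\in S_k\setminus\{z\}$. The tour $C$ is not tight, but detouring one of its edges through $z$ gives a tight tour $R$. Any edge of $R$ can in turn be detoured through $s$. This proves (a) and (b).

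Let $a$ be as in (c). Subtracting multiples of the left-hand sides, make it vanish on the edges $sv$, $v\in T_k\cup\{z\}$, and on the chords. For $u\in S_k\setminus\{s,z\}$, comparing $R$ with $R\cup\{su\}$ gives $a_{su}=0$. Any remaining edge $uv$ lies on a tight tour that avoids $s$: take $C_{uv}$ and, if it avoids $z$, detour an edge other than $uv$ through $z$. Detouring $uv$ through $s$ now gives $a_{uv}=a_{us}+a_{sv}=0$. □

Now let $W\subset V$ be such that both *sides*, $W$ and $V\setminus W$, meet $T_k$. Every tour crosses $\delta(W)$ at least twice, which gives the *Steiner 2-connectivity inequality*

$$x^k(\delta(W))\ge2. \tag{8}$$

According to [2, Theorem 4.6], it defines a facet exactly when conditions (i) and (ii) below hold. That statement is false in general, since a third condition is necessary.

**Theorem 4.3** *Inequality (8) defines a facet of $P$ if and only if*

(i) *the terminals in $W$ are consecutive in the cyclic order,*

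(ii) *each side contains a Steiner node of demand $k$,*

(iii) *each side contains at most two terminals of demand $k$.*

**Proof.** *Necessity.* Let $F$ be the face. Each section with ends on opposite sides uses an edge of $\delta(W)$. If (i) fails, there are at least four such sections and $F=\emptyset$. So assume (i). There are then exactly two, and in a tight routing the path of every other section stays on one side.

Suppose that (ii) fails, say $W\subseteq T_k$. If $|W|=1$, then $F=P$. Otherwise $W$ contains both ends of an edge $e$ of $C$, and every tight routing uses $e$. So $F$ lies in the proper face $y_e=1$. The inclusion is strict, as we see by taking $y\equiv1$ and the tour $C$ with $e$ detoured. Hence $F$ is not a facet.

Suppose that (ii) holds, with Steiner nodes $r\in W$ and $s\notin W$, and that (iii) fails. By symmetry, we may assume that $W$ contains three consecutive terminals. Let $w$ be the middle one. In a tight routing both section paths at $w$ stay in $W$, so $F$ lies in the face $x^k_{ws}=0$. The tour $C_{ws}$ shows that this face is proper, and the routing $C\cup\{rs\}$ shows that it is larger than $F$. Again $F$ is not a facet.

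*Sufficiency.* Choose Steiner nodes $r\in W$ and $s\notin W$. The tour $C$ is tight and $C\cup\{rs\}$ is not, which gives (a). Detouring an edge through a node $h$ preserves tightness whenever the edge has an end on the side of $h$. Every edge of $C$ can be detoured in this way through $r$ or $s$, which gives (b).

By (iii), every terminal is an end of an edge of $C\cap\delta(W)$. Hence every $C_e$ can be chosen tight: take the replaced edge $ww'$ in $\delta(W)$, and order the inserted nodes so that the new path crosses the cut once. For $a$ as in (c) and $h\in\{r,s\}$, it follows that

$$a_{uv}=a_{uh}+a_{hv} \tag{9}$$

for every non-chord $uv\notin\delta(h)$ with an end on the side of $h$.

Subtracting multiples of the left-hand sides of (8), (6) and (7), in this order, make $a$ vanish on $rs$, on the edges $sw$, $w\in T_k$, and on the chords. Let $v\notin\{r,s\}$, and write $\{r,s\}=\{h,h'\}$ with $h$ on the side of $v$. Then (9) gives

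$$a_{vh'}=a_{vh}+a_{rs}=a_{vh}.$$

This common value is 0. For a terminal $v$ this is our normalization, and for a Steiner node $v$ it follows by comparing the tight routings $C$ and $C\cup\{vh\}$. Thus $a$ vanishes on $\delta(r)\cup\delta(s)$, and (9) gives $a=0$. □

**Remark 4.4** For an explicit counterexample to [2, Theorem 4.6], take one demand with terminals $w_1,\dots,w_4$ and Steiner nodes $r,s$, and let $W=\{w_1,w_2,w_3,r\}$. Conditions (i) and (ii) hold, but the face of (8) is strictly contained in the proper face $x_{w_2s}=0$. The published criterion is correct when $|T_k|=3$, since (iii) is then automatic. When $|T_k|\ge5$, no inequality (8) for demand $k$ defines a facet.

## 5 Concluding remarks

The affine hull of the MSOND polytope is governed, for each demand, by the edges at a single Steiner node. This gives the dimension formula of [2] under a weaker hypothesis. It also gives the degree facets without an auxiliary polytope or a list of affinely independent solutions. With one Steiner node on each side of the cut, it decides which Steiner 2-connectivity inequalities define facets. All three arguments use the completeness of $G$, and sparse graphs are not addressed here.
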